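\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tauhat}{\widehat{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{center}
{\bf\LARGE How much of the sample must be perturbed?\\[4pt]
The black-box cost of breaking the quadratic barrier}
\end{center}
\begin{center}
Claude\\
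Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a smooth functional of a $d$-dimensional $Z$-estimator, the plug-in estimate can lose $\sqrt n$-consistency once $d^2$ exceeds the sample size $n$. The jackknife repairs this with only black-box access, but it perturbs every observation. We ask how many observations have to be perturbed, in the regime $n^{1/2}\ll d\ll n^{2/3}$. The answer is $n$, $d$ or $d^2/n$, according to the perturbations allowed. With leave-one-out fits alone, the guarantee of the jackknife requires $n-o(n)$ of them. With arbitrary deletions, order $d$ observations are necessary, and under a moment equivalence condition they are sufficient; the estimator completes the diagonal of a low-rank matrix of leave-two-out differences. If observations may also be duplicated, it is necessary and sufficient to perturb $m\gg d^2/n$ of them, and three fits are enough. The lower bounds hold for adaptive, non-linear procedures that make any number of calls and see the answers exactly.
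\end{abstract}

\section{Introduction}

A resampling method learns about an estimator by editing the dataset and recording how the output responds. It needs no description of the estimator, and it pays for this generality in edits. Small edits are often much cheaper than large ones. A fit can be updated quickly when few records change~\cite{WDD20}, and an analyst may control only a few of the records that enter a pooled analysis. It is therefore natural to ask how much of the sample must be edited to accomplish a given task.

We study this question for the task of removing the bias of a high-dimensional $Z$-estimator. Let $Z_1,\dots,Z_n$ be i.i.d., let $\theta^*\in\R^d$ solve $\E[h(Z,\theta^*)]=0$, and let $\tau^*=\tau(\theta^*)$ be the value of a smooth functional. The user knows neither $h$ nor $\tau$. The user can submit a non-zero vector of multiplicities $w\in\{0,1,2,\dots\}^n$ to a black box, which returns
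\begin{equation}\label{EqnBox}
T(w):=\tau(\theta(w)),\qquad\text{where}\quad \sum_{i=1}^n w_i\,h(Z_i,\theta(w))=0 .
\end{equation}

\subsection{From the full jackknife to a perturbation budget}

\paragraph{The quadratic barrier:}
The plug-in estimate $T(\one)$ has a bias that can be of order $d/n$, which exceeds its standard deviation when $d^2\gg n$. Lin, Su, Mou, Ding and Wainwright~\cite{Lin24} call this the quadratic barrier. They prove that the jackknife, which averages the $n$ pseudo-values
\begin{equation}\label{EqnPseudo}
P_i:=nT(\one)-(n-1)T(\one-e_i),
\end{equation}
has the classical normal limit as long as $d^{3/2}\ll n$. They argue that this gain justifies the added computation. We ask which part of that cost is necessary.

\paragraph{Three kinds of access:}
A \emph{procedure} sees the data, makes finitely many calls to the box, and outputs an estimate $\tauhat$. It may be randomized, and each call may depend on the earlier answers. Observation $i$ is \emph{perturbed} if $w_i\ne1$ in at least one call. The procedure has \emph{budget} $m$ if no run perturbs more than $m$ observations. We consider three sets of admissible calls. The table shows the budget needed to match the limit law of the full jackknife; see Corollary~\ref{CorThresholds} for the precise statement.
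\begin{center}
\begin{tabular}{lll}
\toprule
Access & Admissible calls & Budget needed\\
\midrule
Leave-one-out & $\one$ and $\one-e_i$ & $m/n\to1$\\
Deletion & $w\in\{0,1\}^n$ & $m$ of order $d$\\
Duplication & all $w$ & $m/(d^2/n)\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
The three scales form a geometric progression. For $n=10240$ and $d\approx n^{2/3}$, the largest case simulated in~\cite{Lin24}, they are roughly $10^4$, $470$ and $22$. In particular, the ratio $d^2/n$ that defines the barrier also counts the observations that must be perturbed to cross it.

The differences have a simple source. For a small edit $v$, the output $T(\one+v)$ is close to an affine function of $v$ plus $\frac1{2n^2}\sum_{i,j}v_iv_jK_{ij}$, where the matrix $(K_{ij})$ has rank at most $2d$. The bias is essentially the average diagonal entry divided by $2n$. If $v_i$ can take both signs, the diagonal can be sampled directly. Under deletion we have $v_i^2=-v_i$, so the diagonal is absorbed into the linear term. It can still be inferred from the off-diagonal entries, but only from a block whose size is comparable to the rank. Leave-one-out fits do not reveal the off-diagonal entries either. They isolate the diagonal only through a cancellation of the linear terms over the whole sample.

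\paragraph{Related approaches:}
Work on high-dimensional debiasing has mainly sought to enlarge the range of dimensions. It includes jackknife and extrapolation methods~\cite{CJM19,Lin24,Kol25}, and higher-order expansions that use derivatives of the functional~\cite{KL23,CK26}. The last of these reaches nearly linear dimension for very smooth functionals. Several black-box schemes need few calls, among them the split-sample and $V$-fold jackknives~\cite{DJ15,LEL26} and the subsampled correction of~\cite{ZDW13}. All of these schemes perturb a number of observations proportional to $n$. We know of no earlier lower bound on this number, and of no earlier black-box method shown to cross the barrier with a budget $o(n)$.

Our estimators have classical ancestors. Second derivatives in the weights are used to estimate bias in Jaeckel's infinitesimal jackknife~\cite{Jae72,Efr82} and in the ABC method~\cite{DE92}, where they are summed over all observations. Hinkley~\cite{Hin78} studied a jackknife that adds observations. Recovering a diagonal from off-diagonal entries is the communality problem of factor analysis~\cite{AR56}, and our deletion estimator is a regularized, averaged form of the estimator of Ihara and Kano~\cite{IK86}. The matching lower bound combines moment matching~\cite{LNS99,CL11} with the second moment calculation for spiked Wigner matrices~\cite{PWBM18}. It is related to the comparison of Wishart and Wigner matrices in~\cite{BDER16}, and to the estimation of spectral moments from Gram matrices in~\cite{KV17}.

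\paragraph{Notation:}
We write $\one_U$ for the indicator vector of $U\subseteq[n]$, and $e_i$ for a standard basis vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor; $\|\cdot\|_F$ and $\|\cdot\|_{\psi_\alpha}$ are the Frobenius and Orlicz norms. In $\nabla^kh[u,\dots]$, the first argument is paired with the output of $h$. Throughout, we fix $\delta>0$, let $n\to\infty$, and assume that
\begin{equation}\label{EqnRegime}
n^{1/2+\delta}\le d\le n^{2/3-\delta}.\qquad\text{We write }\kappa:=d/n .
\end{equation}
Constants $c,C$ depend only on $\delta$ and on the parameter $L$ below. We write $a\lesssim b$, or $a=\Ot(b)$, if for each $D$ there is a $C_D$ such that $\|a\|\le(\log n)^{C_D}b$ with probability at least $1-n^{-D}$ for large $n$. Statements involving $O_P$ and $o_P$ hold along every sequence of problems satisfying the stated conditions.

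\section{Main results}\label{SecMain}

Section~\ref{SecConditions} describes the class of problems. Section~\ref{SecBounds} gives an estimator and a lower bound for each kind of access. Section~\ref{SecNormality} derives the thresholds for asymptotic normality, along with confidence intervals.

\subsection{Regularity conditions and examples}\label{SecConditions}

Fix a constant $L$ larger than a suitable universal constant. Procedures may depend on $(n,d,L)$. The parameter space $\Theta$ is open and convex, and lies between the balls of radii $1/L$ and $L$ around $\theta^*$. In equation~\eqref{EqnBox}, the box may use any root in $\Theta$, and it may return anything if there is none. Put $H(\theta):=\E[h(Z,\theta)]$.
\begin{description}
\item[(Smooth)] The maps $\tau$, $\nabla\tau$ and $\nabla^2\tau$ are $L$-Lipschitz on $\Theta$.
\item[(Tail)] The function $h(z,\cdot)$ is of class $C^3$. For all $\theta\in\Theta$ and unit vectors $u,v,r,s$, the variables $\ip{u}{h(Z,\theta)}$ and $\nabla h(Z,\theta)[u,v]$ have $\psi_1$-norm at most $L$, and
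\[
\Big\|\sup_{\theta}|\nabla^2h(Z,\theta)[u,v,r]|\Big\|_{\psi_{2/3}}\le L,\qquad
\sup_\theta|\nabla^3h(Z,\theta)[u,v,r,s]|\le b_1(Z,u)\,b_2(Z,u,v,r,s),
\]
where $\|b_1\|_{\psi_1}\le1$ and $\|b_2\|_{\psi_{2/3}}\le L$.
\item[(Id)] We have $\|H(\theta)\|\ge\|\theta-\theta^*\|/L$ for all $\theta\in\Theta$.
\end{description}
We call a problem \emph{regular} if it satisfies these conditions. The first two come from~\cite{Lin24}. The third replaces the consistency assumption made there.

Let $\mat J:=\nabla H(\theta^*)$ and $\eta^*:=-\mat J^{-\top}\nabla\tau(\theta^*)$. The influence function, its variance and its normalized sum are
\[
\phi(z):=\ip{\eta^*}{h(z,\theta^*)},\qquad \nu^2:=\E[\phi^2(Z)],\qquad W_n:=\frac1{\sqrt n}\sum_{i=1}^n\phi(Z_i).
\]
Second-order behavior is governed by the zero-mean vector
\begin{equation}\label{EqnDefG}
g(z):=\big(\nabla\tau(\theta^*)+\nabla h(z,\theta^*)^\top\eta^*,\;h(z,\theta^*)\big)\in\R^{2d}.
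\end{equation}
One of our upper bounds uses a moment equivalence condition on this vector.
\begin{description}
\item[(Equiv)] For all $v\in\R^{2d}$, we have $\|\ip{v}{g(Z)}\|_{\psi_1}\le L\,(\E\ip{v}{g(Z)}^2)^{1/2}$.
\end{description}
We denote by $\mathcal C$ the class of regular problems that satisfy (Equiv) and have $\nu\ge1/2$.

\begin{example}[Non-degenerate problems]
Suppose that the non-zero eigenvalues of $\cov(g(Z))$ are bounded away from zero. Then (Tail) implies (Equiv), with a larger value of $L$. \hfill$\clubsuit$
\end{example}

\begin{example}[Functionals in linear regression]
Let $h(Z,\theta)=X(Y-\ip X\theta)$, where $(X,Y)$ is a centered Gaussian vector with bounded covariance, and $\cov(X)$ has eigenvalues bounded away from zero. Conditions (Tail) and (Id) are immediate. Each $\ip{v}{g(Z)}$ is a polynomial of degree at most two in Gaussian variables, so hypercontractivity gives (Equiv) for every $\tau$. \hfill$\clubsuit$
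\end{example}

\subsection{Upper and lower bounds}\label{SecBounds}

For a given kind of access and budget, we say that an error $r_n$ is \emph{unavoidable} if, for all large $n$, every procedure has $\Prob[|\tauhat-\tau^*|\ge r_n]\ge1/3$ on some problem in $\mathcal C$.

\subsubsection{Duplication}

Take $U=[m]$. We fit the data as given, with $U$ deleted, and with $U$ duplicated, and set
\begin{equation}\label{EqnDup}
\tauhat_{\rm dup}:=T(\one)-\frac n{2m}\Big\{T(\one+\one_U)-2T(\one)+T(\one-\one_U)\Big\}.
\end{equation}

\begin{theorem}\label{ThmDup}
\begin{enumerate}
\item[(a)] For regular problems and $1\le m\le n/d$,
\[
\sqrt n\,(\tauhat_{\rm dup}-\tau^*)=W_n+O_P\Big(\frac d{\sqrt{nm}}\Big)+o_P(1).
\]
\item[(b)] With duplication access and budget $m=o(n/d)$, an error $c\,d/(n\sqrt m)$ is unavoidable.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofDup} for the proof.

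\medskip
In the regime~\eqref{EqnRegime} we have $d^2/n\ll n^{1/3}\ll n/d$. Hence the choice $m=\lfloor n^{1/3}\rfloor$, which needs no knowledge of $d$, reproduces the limit law of the jackknife with three calls in place of $n+1$. Part (b) shows that further calls, large multiplicities and non-linear post-processing cannot improve the dependence on $m$.

\subsubsection{Deletion}

For $i\neq j$, define the leave-two-out difference
\begin{equation}\label{EqnY}
Y_{ij}:=n^2\big\{T(\one)-T(\one-e_i)-T(\one-e_j)+T(\one-e_i-e_j)\big\}.
\end{equation}
Take disjoint sets $I_1,I_2,I_3$ of size $k=C_0d$, and let $\mat Y_{st}$ be the block with rows in $I_s$ and columns in $I_t$. We solve a convex program and correct the plug-in estimate by a trace:
\begin{equation}\label{EqnDel}
\widehat{\mat A}\in\mathop{\rm argmin}_{\|\mat A\|\le\log^2n}\|\mat Y_{13}-\mat A\mat Y_{23}\|_F,\qquad
\tauhat_{\rm del}:=T(\one)-\frac{\tr(\widehat{\mat A}\mat Y_{21})}{2nk}.
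\end{equation}

\begin{theorem}\label{ThmDel}
\begin{enumerate}
\item[(a)] There is an integer $C_0=C_0(L)$ such that, for regular problems satisfying (Equiv),
\[
\sqrt n\,(\tauhat_{\rm del}-\tau^*)=W_n+o_P(1).
\]
\item[(b)] With deletion access and budget $m\le d/400$, an error $c\,d/(n\log d)$ is unavoidable.
\item[(c)] For each $m\in[d,n]$, there is a deletion procedure with budget $m$ such that, for all regular problems,
\[
\sqrt n\,(\tauhat-\tau^*)=W_n+O_P\Big(\frac{d}{\sqrt n}\cdot\frac{d\log^3n}{m}\Big)+o_P(1).
\]
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofDel} for the proof.

\medskip
The transition is abrupt. With $m\le d/400$, a procedure may try all $2^m$ deletions and still gain at most a logarithmic factor over the worst-case plug-in error $d/n$. With a budget larger by a constant factor, the bias becomes negligible. Part (c) shows that, even without (Equiv), polynomial gains begin as soon as $m$ exceeds $d$ by a polynomial factor.

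\subsubsection{Leave-one-out fits}

The obvious way to economize on the jackknife is to average only some of the pseudo-values~\eqref{EqnPseudo}. Let $U$ be a uniformly random subset of size $m$, and put $\tauhat_{\rm loo}:=m^{-1}\sum_{i\in U}P_i$.

\begin{theorem}\label{ThmLoo}
\begin{enumerate}
\item[(a)] For regular problems and $1\le m\le n$,
\[
\sqrt m\,(\tauhat_{\rm loo}-\tau^*)=\frac1{\sqrt m}\sum_{i\in U}\phi(Z_i)+o_P(1).
\]
\item[(b)] Fix $\beta<1$. With leave-one-out access and budget $m\le\beta n$, an error $c\min\{d/n,\,m^{-1/2}\}$ is unavoidable.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofLoo} for the proof.

\medskip
The case $m=n$ of part (a) is the result of~\cite{Lin24}. Part (b) says that an incomplete jackknife must either keep the plug-in bias or accept the accuracy of a sample of size $m$.

\subsection{Asymptotic normality and confidence intervals}\label{SecNormality}

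We call a sequence of procedures \emph{valid} if $\sqrt n(\tauhat-\tau^*)/\nu$ converges in law to $\Normal(0,1)$ along every sequence of problems in $\mathcal C$.

\begin{corollary}[Three thresholds]\label{CorThresholds}
Let $m\le n$ be a sequence of budgets.
\begin{enumerate}
\item[(i)] With leave-one-out access, a valid procedure exists if and only if $m/n\to1$.
\item[(ii)] With deletion access, a valid procedure exists if $m\ge3C_0d$. If $m\le d/400$, no procedure is even $\sqrt n$-consistent over $\mathcal C$.
\item[(iii)] With duplication access, a valid procedure exists if and only if $m/(d^2/n)\to\infty$.
\end{enumerate}
Moreover, for any index set $V$ chosen independently of the data with $|V|\to\infty$, the estimate
\[
\widehat\nu^2:=\frac{n^2}{|V|}\sum_{i\in V}\{T(\one)-T(\one-e_i)\}^2
\]
satisfies $\widehat\nu^2-\nu^2=o_P(1)$.
\end{corollary}
\noindent See Section~\ref{SecProofCor} for the proof. Taking $V$ inside the perturbed set gives asymptotically exact intervals $\tauhat\pm z_{1-\alpha/2}\widehat\nu/\sqrt n$ within the same budget.

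\section{Proofs}

We first state two lemmas, one for the upper bounds and one for the lower bounds. We then prove the theorems in turn.

\subsection{Two auxiliary results}

\subsubsection{Derivatives with respect to the weights}

For $\xi=(\theta,\eta)\in\Theta\times\R^d$, put $\Lag(\xi):=\tau(\theta)+\ip\eta{H(\theta)}$. The point $\xi^*:=(\theta^*,\eta^*)$ is critical for $\Lag$. The Hessian there has a bounded upper left block, off-diagonal blocks $\mat J^\top$ and $\mat J$, and a zero lower right block. Condition (Id) gives $\|\mat J^{-1}\|\le L$, so that $\mat S:=-\nabla^2\Lag(\xi^*)^{-1}$ exists and $\|\mat S\|\le C$. Define
\[
K_{ij}:=g(Z_i)^\top\mat S\,g(Z_j),\qquad B:=\tfrac12\E[K_{11}].
\]

\begin{lemma}\label{LemExpand}
Consider a regular problem, a fixed set $U$ of size $k\le n/d$, and indices $i\ne j$. Then, uniformly over $s,t\in[-1,1]$,
\begin{subequations}
\begin{align}
T(\one)&=\tau^*+\frac{W_n}{\sqrt n}+\frac1{2n^2}\sum_{a,b=1}^nK_{ab}+\Ot(\kappa^{3/2}),\label{EqnExpA}\\
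n^2\,\partial_s^2T(\one+s\one_U)&=\sum_{a,b\in U}K_{ab}+\Ot(kd\sqrt\kappa+k^2),\label{EqnExpB}\\
n\,\partial_sT(\one+se_i)&=\phi(Z_i)+\Ot(\sqrt\kappa),\label{EqnExpC}\\
n^2\,\partial_s\partial_tT(\one+se_i+te_j)&=K_{ij}+\Ot(\sqrt{d\kappa}).\label{EqnExpD}
\end{align}
\end{subequations}
\end{lemma}
\noindent See Appendix~\ref{AppExpand} for the proof, which also shows that equation~\eqref{EqnBox} defines a $C^2$ function of these real weights. The first expansion is essentially that of~\cite{Lin24}. The delicate claim is~\eqref{EqnExpD}, whose error is smaller by a factor $\sqrt d$ than the error on the diagonal.

Since $g(Z)$ is centered and sub-exponential, we have $\E K_{11}^2\le Cd^2$ and $\E K_{12}^2\le Cd$, and the variables $K_{ij}$ with $i<j$ are centered and uncorrelated. Thus, for any fixed set $U$ of size $k$,
\begin{equation}\label{EqnMoments}
\frac1k\sum_{i\in U}K_{ii}=2B+O_P\Big(\frac d{\sqrt k}\Big),\qquad
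\frac1k\sum_{i\ne j\in U}K_{ij}=O_P(\sqrt d).
\end{equation}
By~\eqref{EqnRegime}, any term $\Ot(\kappa^{3/2})$ is $o_P(n^{-1/2})$. It follows that
\begin{equation}\label{EqnPlug}
T(\one)=\tau^*+W_n/\sqrt n+B/n+o_P(n^{-1/2}).
\end{equation}

\subsubsection{Reduction to a fixed set of observations}\label{SecReduce}

Our hard instances are \emph{mean problems}. The \emph{type} of such a problem is a pair $(F,Q)$. Here $F$ is the law of a vector $f=(y,x)\in\R\times\R^{d-1}$ with mean $(\mu,0)$, where $|\mu|\le1/2$, and $Q$ is a quadratic form of norm at most one. We take $\Theta$ to be the unit ball, and
\[
h(z,\theta)=f(z)-\theta,\qquad \tau(\theta)=\theta_y+Q(\theta_x),
\]
where $f(Z)\sim F$. The box returns the value of this polynomial $\tau$ at the weighted mean, whether or not that mean lies in $\Theta$. Then $\tau^*=\mu$, $\nu^2=\var(y)$ and $g=(0,f-\E f)$. Unused coordinates of $x$ are set to zero. In each construction below, the other coordinates form a sub-Gaussian vector with a universal constant and covariance at least $\mat I/2$, so the problem belongs to $\mathcal C$.

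Given i.i.d.\ vectors $f_1,\dots,f_n\sim F$, define the \emph{view} to be the list of values $T(w)$ over all admissible $w$ with $w_i=1$ for $i>m$.

\begin{lemma}\label{LemReduce}
For each procedure with budget $m$, there is a Markov kernel with the following property. For every $(F,Q)$, there is a prior on mean problems of that type under which the law of $\tauhat$ is within $1/n$, in total variation, of the kernel applied to the view.
\end{lemma}
\noindent See Appendix~\ref{AppReduce} for the proof.

\medskip
Call two sequences of laws \emph{close} if their total variation distance tends to zero. Consider two types with targets $\mu_0$ and $\mu_1$, where we allow $Q$ to be random. Suppose that their views are within $1/4+o(1)$ in total variation. By Lemma~\ref{LemReduce} and Le Cam's two-point argument, an error $|\mu_1-\mu_0|/2$ is then unavoidable.

We often prove closeness by a \emph{shift argument}. Suppose that, conditionally on some variables, two vectors are Gaussian with the same covariance $\Sigma$ and with means differing by $\Delta$. By the inequalities of Pinsker and Jensen, they are close, jointly with the conditioning variables, whenever $\E[\Delta^\top\Sigma^{-1}\Delta]\to0$. In what follows we write $n':=n-m$.

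\subsection{Proof of Theorem~\ref{ThmDup}}\label{SecProofDup}

\subsubsection{Upper bound}

The second difference in~\eqref{EqnDup} equals $\int_{-1}^1(1-|s|)\,\partial_s^2T(\one+s\one_U)\,ds$. By~\eqref{EqnExpB} and~\eqref{EqnMoments},
\[
T(\one)-\tauhat_{\rm dup}=\frac Bn+O_P\Big(\frac d{n\sqrt m}+\frac{\sqrt d}n\Big)+\Ot\Big(\kappa^{3/2}+\frac mn\Big).
\]
Since $m/n\le1/d\le n^{-1/2-\delta}$, the claim follows from~\eqref{EqnPlug}.

\subsubsection{Lower bound}

Let $p=\lfloor(d-1)/2\rfloor$, and let $\sigma$ be a random sign with mean $\epsilon$. Given $\sigma$, let $x=(a,b)$ be jointly Gaussian, with $a,b\sim\Normal(0,\mat I_p)$ and $\cov(a,b)=\sigma\mat I_p/2$. Let $y\sim\Normal(\mu,1)$ be independent of $(\sigma,x)$, and take $Q(x)=\ip ab$. We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form.

Let $(\bar y,\bar x)$ be the mean of the $n'$ unperturbed observations. For $i\le m$, define
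\[
t:=\bar y+Q(\bar x),\qquad \tilde x_i:=x_i-\bar x,\qquad \tilde y_i:=y_i+2Q(\bar x,x_i)-Q(\bar x).
\]
With $\alpha_i:=w_i/\sum_jw_j$, expanding the quadratic form gives
\[
T(w)=t+\sum_{i\le m}\alpha_i(\tilde y_i-t)+Q\Big(\sum_{i\le m}\alpha_i\tilde x_i\Big).
\]
Hence the view is a function of $(t,(\tilde y_i,\tilde x_i)_{i\le m})$.

We have $\E Q(\bar x)=\epsilon p/(2n')$. Separating diagonal and off-diagonal terms gives $\var Q(\bar x)\le Cd/n^2$. Also $\E\|\bar x\|^2\le C\kappa$, and so $\E(\tilde y_i-y_i)^2\le C\kappa$. Recall that $m\kappa\to0$. A shift argument, conditional on all the $x_i$, therefore replaces $t$ by $t^\circ:=\bar y+\epsilon p/(2n')$ and each $\tilde y_i$ by $y_i$. A second shift argument, conditional on $\bar x$, the signs and the $y_i$, replaces each $\tilde x_i$ by $x_i$; its cost is at most $2m\E\|\bar x\|^2\to0$.

The variables $t^\circ$, $(y_i)_{i\le m}$ and $(x_i)_{i\le m}$ are independent, and the law of $x_i$ depends on $\epsilon$ only through $\sigma_i$. The Kullback--Leibler (KL) divergence of their joint law at $(\mu,\epsilon)$ from that at $(0,0)$ is thus at most
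\begin{equation}\label{EqnKLDup}
\frac{n'}2\Big(\mu+\frac{\epsilon p}{2n'}\Big)^2+\frac{m\mu^2}2+m\epsilon^2 .
\end{equation}
For $\epsilon=1/(4\sqrt m)$ and $\mu=-\epsilon p/(2n')$, this bound is $1/16+o(1)$. By Pinsker's inequality, the two views are within $1/4$ for large $n$. Since $|\mu|\ge cd/(n\sqrt m)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{ThmDel}}\label{SecProofDel}

Integrating~\eqref{EqnExpD} over $[-1,0]^2$ and taking a union bound yields
\begin{equation}\label{EqnEntry}
\varepsilon:=\max_{i\ne j}|Y_{ij}-K_{ij}|\lesssim\sqrt{d\kappa}.
\end{equation}

\subsubsection{Proof of part (a)}

Write $g(Z_i)=\mat Fx_i$, where $\mat F$ is deterministic and $x_i$ is isotropic in dimension $r\le2d$. By (Equiv), the unit linear forms of $x_i$ have $\psi_1$-norm at most $L$. Let $\mat X_s$ have rows $(x_i)_{i\in I_s}$. The blocks of $(K_{ij})$ are then $\mat K_{st}=\mat X_s\mat F^\top\mat S\mat F\mat X_t^\top$.

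Oliveira~\cite{Oli16} shows the following. If the unit linear forms of an isotropic vector in $\R^r$ have fourth moment at most $A$, then $k\ge CA(r+t)$ independent copies have empirical second moment matrix at least $\mat I/2$, with probability at least $1-2e^{-t}$. Taking $t=d$ and $C_0$ large gives $\mat X_s^\top\mat X_s\succeq k\mat I/2$ with probability tending to one. With probability tending to one we also have $\max_i\|x_i\|^2\le Cd\log^2n$, and the matrix Bernstein inequality~\eqref{EqnMatBern}, applied after truncation, gives $\|\mat X_1\|^2\le Ck\log^3n$.

Put $\rho:=\log^2n$ and $\mat A_s:=\mat X_1(\mat X_s^\top\mat X_s)^{-1}\mat X_s^\top$ for $s=2,3$. On these events, for large $n$, we have $\mat A_s\mat X_s=\mat X_1$ and $\|\mat A_s\|\le\rho$. In particular, $\mat A_2$ is feasible in~\eqref{EqnDel} and $\mat K_{13}=\mat A_2\mat K_{23}$. Each off-diagonal block of $\mat Y-\mat K$ has Frobenius norm at most $k\varepsilon$. The optimality of $\widehat{\mat A}$ therefore gives
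\[
\|\mat K_{13}-\widehat{\mat A}\mat K_{23}\|_F\le2(1+\rho)k\varepsilon .
\]
Since $\mat K_{s3}\mat A_3^\top=\mat K_{s1}$, we have the identity
\[
\mat K_{11}-\widehat{\mat A}\mat Y_{21}=(\mat K_{13}-\widehat{\mat A}\mat K_{23})\mat A_3^\top+\widehat{\mat A}(\mat K_{21}-\mat Y_{21}).
\]
The trace of a $k\times k$ matrix is at most $\sqrt k$ times its Frobenius norm. Hence
\[
\frac1{nk}\big|\tr\mat K_{11}-\tr(\widehat{\mat A}\mat Y_{21})\big|\le\frac{5\rho^2\sqrt k\,\varepsilon}n\lesssim\kappa^{3/2}.
\]
By~\eqref{EqnMoments}, $\tr(\mat K_{11})/(2nk)=B/n+O_P(\sqrt d/n)$. The claim follows from~\eqref{EqnPlug}.

\subsubsection{Proof of part (b)}

A larger budget can only help, so we assume that $m=\lfloor d/400\rfloor$. Put $p=\lfloor(d-1)/3\rfloor$ and $r=\lceil2\log_2d\rceil$. For large $n$ we have $m\le p/128$.

\paragraph{Two priors:}
We claim that there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments of orders $2,\dots,r$ agree, and whose means $\bar\lambda_0,\bar\lambda_1$ differ by at least $2/r$. Bernstein's inequality for polynomials of degree at most $r$ states that $|q'(0)|\le r\max_{[-1,1]}|q|$. So the function $\lambda$ is at uniform distance at least $1/r$ from the span of $1,\lambda^2,\dots,\lambda^r$. By the Hahn--Banach theorem, some signed measure of total mass one in absolute value annihilates this span and gives $\lambda$ an integral of at least $1/r$. Its positive and negative parts each have mass $1/2$, and doubling them proves the claim.

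Under hypothesis $s\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_p$ independently from $\pi_s$, and set $\mu_s:=-p\bar\lambda_s/n'$. Let $x=(z,a,b)$, where $z$ is uniform on $\{\pm1\}^p$ and $a,b\sim\Normal(0,\mat I_p)$. Let $y\sim\Normal(\mu_s,1)$, with $y,z,a,b$ independent. Take
\[
Q(x)=\sum_{l=1}^p\lambda_lz_l^2+\ip ab .
\]
Since $|\mu_1-\mu_0|\ge cd/(n\log d)$, it suffices to show that the two views are close.

\paragraph{Form of the view:}
Merge the unperturbed observations into $x_0:=(n')^{-1/2}\sum_{i>m}x_i$. Put $\tilde w:=(\sqrt{n'},w_1,\dots,w_m)$ and $N:=\sum_{i=1}^nw_i$. Since $w_i\in\{0,1\}$, we have $\|\tilde w\|^2=N$. This is the only use of the restriction to deletions. Let $u_l:=(z_{0l},\dots,z_{ml})$, and let $\mat A,\mat B$ be the $(m+1)\times p$ standard Gaussian matrices with rows $a_0,\dots,a_m$ and $b_0,\dots,b_m$. Then
\[
T(w)=\frac{R+\sum_{i\le m}w_iy_i}N+\frac{\tilde w^\top\mat M\tilde w}{N^2},
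\]
where
\[
R:=\sum_{i>m}y_i+\sum_{l}\lambda_l,\qquad
\mat M:=\sum_l\lambda_l(u_lu_l^\top-\mat I)+\tfrac12(\mat A\mat B^\top+\mat B\mat A^\top).
\]
A shift argument, of cost at most $p/n'$, replaces $\sum_l\lambda_l$ in $R$ by its mean. After this change, $R\sim\Normal(0,n')$ under both hypotheses, and $R$, $(y_i)_{i\le m}$ and $\mat M$ are independent. The two laws of $(y_i)_{i\le m}$ have KL divergence at most $Cm\kappa^2\to0$. It remains to compare the two laws of $\mat M$.

\paragraph{Extracting Gaussian noise:}
Given $\mat A$, the last term of $\mat M$ is a centered Gaussian matrix. Its inner product with a symmetric matrix $\Gamma$ has variance $\|\Gamma\mat A\|_F^2$. The smallest singular value of $\mat A$ is at least $\sqrt p-\sqrt{m+1}-t$ with probability at least $1-e^{-t^2/2}$~\cite{DS01}. So, with probability tending to one, this variance is at least $(p/4)\|\Gamma\|_F^2$ for all $\Gamma$.

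On that event, the term is distributed as $\mat G+\mat G'$ with independent summands, where $\mat G$ is Gaussian with covariance $p/4$ times the identity on the space of symmetric matrices. Neither summand depends on the hypothesis. Adding independent noise cannot increase total variation, so we may discard $\mat G'$.

Next we condition each $z_{0l}$ on the event $|z_{0l}|\le m^{1/4}$. By Hoeffding's inequality, this costs at most $2pe^{-\sqrt m/2}$. Let $u$ have the resulting law of $u_l$, and put $\mat D:=uu^\top-\mat I$. Only the $(0,0)$ entry of $\E\mat D$ can be non-zero. Since $\E z_{0l}^4\le3$, the Cauchy--Schwarz inequality gives $\|\E\mat D\|_F\le Ce^{-\sqrt m/4}$.

Let $\Prob_s$ be the law of $\lambda\mat D+\mat G$ with $\lambda\sim\pi_s$. Changing the law of one $\lambda_l$ at a time bounds the distance between the two laws of $\mat M$ by $p\,\mathrm{TV}(\Prob_0,\Prob_1)+o(1)$.

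\paragraph{Comparing a single term:}
Let $\varrho_s$ be the density of $\Prob_s$ with respect to the law of $\mat G$. Let $\Delta_j$ be the difference of the $j$-th moments of $\pi_0$ and $\pi_1$, and let $\mat D'=u'u'^\top-\mat I$ be an independent copy of $\mat D$. The likelihood ratios of two Gaussian shifts $\lambda\mat D$ and $\lambda'\mat D'$ have inner product $\exp(4\lambda\lambda'\ip{\mat D}{\mat D'}/p)$. Expanding the exponential gives
\begin{equation}\label{EqnChi}
\E\big[(\varrho_0-\varrho_1)^2(\mat G)\big]=\sum_{j\ge0}\Delta_j^2\Big(\frac4p\Big)^j\frac{\E\ip{\mat D}{\mat D'}^j}{j!}.
\end{equation}
The terms with $j=0$ and $2\le j\le r$ vanish. The term $j=1$ is at most $Ce^{-\sqrt m/2}$, because $\E\ip{\mat D}{\mat D'}=\|\E\mat D\|_F^2$. For the other terms, write
\[
\ip{\mat D}{\mat D'}=(u_0u_0'+V)^2-(m-1+u_0^2+u_0'^2),
\]
where $u_0,u_0'$ denote the zeroth coordinates and $V$ is a sum of $m$ independent uniform signs. Thus $|\ip{\mat D}{\mat D'}|\le2V^2+3m$. Since $\E e^{V^2/(4m)}\le\sqrt2$, we obtain $\E\exp(|\ip{\mat D}{\mat D'}|/(8m))\le3$, and so $\E|\ip{\mat D}{\mat D'}|^j/j!\le3(8m)^j$. The terms with $j>r$ in~\eqref{EqnChi} therefore sum to at most
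\[
12\sum_{j>r}(32m/p)^j\le4^{1-r}.
\]
We conclude that $p\,\mathrm{TV}(\Prob_0,\Prob_1)\le p\,(2^{-r}+Ce^{-\sqrt m/4})\to0$.

\subsubsection{Proof of part (c)}

Among symmetric $m\times m$ matrices of rank at most $2d$, choose $\widehat{\mat K}$ to minimize $\max_{i\ne j}|\widehat K_{ij}-Y_{ij}|$ up to an additive error of one. The matrix $\mat E:=\widehat{\mat K}-(K_{ij})_{i,j\le m}$ has rank at most $4d$, and its off-diagonal entries are bounded by $\varepsilon':=2\varepsilon+1$.

We use the standard rank bound for perturbed identity matrices~\cite{Alo09}. Suppose that $k$ diagonal entries of $\mat E$ exceed $\varepsilon'\sqrt{8d}$. On these indices, the matrix with entries $E_{ij}/\sqrt{E_{ii}E_{jj}}$ has trace $k$ and squared Frobenius norm at most $k+k^2/(8d)$. Its squared trace is at most its rank times this quantity. Thus $k^2\le4dk+k^2/2$, or $k\le8d$. The same argument applies to $-\mat E$. So all but $16d$ indices satisfy $|E_{ii}|\le\varepsilon'\sqrt{8d}\lesssim d\sqrt\kappa$.

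With probability tending to one, every $K_{ii}$ lies in $[-d\log^3n,\,d\log^3n]$. Clip each $\widehat K_{ii}$ to this interval, and let $2\widehat B$ be the average of the clipped values. By~\eqref{EqnMoments},
\[
\widehat B-B=\Ot(d\sqrt\kappa)+O_P\Big(\frac{d^2\log^3n}m+\frac d{\sqrt m}\Big).
\]
We have $d/\sqrt m\le d^2/m$, because $m\le n\le d^2$. By~\eqref{EqnPlug}, the estimate $T(\one)-\widehat B/n$ has the stated property. \qed

\subsection{Proof of Theorem~\ref{ThmLoo}}\label{SecProofLoo}

\subsubsection{Upper bound}

Put $r_i:=P_i-\tau^*-\phi(Z_i)$. By~\eqref{EqnExpC} and~\eqref{EqnPlug}, $\max_i|r_i|=o_P(1)$. The derivatives $\partial_sT(\one+se_i)$ at $s=0$ sum to zero, by equation~\eqref{EqnDerivs} below and the estimating equation. Taylor's theorem and~\eqref{EqnExpB} with $k=1$ then give
\[
\sum_{i=1}^n\{T(\one-e_i)-T(\one)\}=\frac1{2n^2}\sum_{i=1}^nK_{ii}+\Ot(\kappa^{3/2}).
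\]
With~\eqref{EqnMoments} and~\eqref{EqnPlug}, this shows that $n^{-1}\sum_ir_i=o_P(n^{-1/2})$. Given the data, the average of the $r_i$ over $U$ has this mean, and its variance is at most $\max_ir_i^2/m$. It is therefore $o_P(m^{-1/2})$.

\subsubsection{Lower bound}

Let $p=d-1$. For $0\le\mu\le\min\{p/n,m^{-1/2}\}$, put $\lambda:=-n'\mu/p\in[-1,0]$. Take $Q(x)=\lambda\|x\|^2$, with independent $x\sim\Normal(0,\mat I_p)$ and $y\sim\Normal(\mu,1-4\lambda^2p/n)$. The view is a function of $P_1,\dots,P_m$ and $R:=nT(\one)-\sum_{i\le m}P_i$. If $\bar x$ now denotes the mean of the full sample, then
\[
P_i=y_i+\lambda\Big\{\|\bar x\|^2+2\ip{\bar x}{x_i-\bar x}-\frac{\|x_i-\bar x\|^2}{n-1}\Big\}.
\]
Let $\zeta_0\sim\Normal(0,1/n)$ be independent of everything else, and put $\zeta_i:=\ip{\bar x}{x_i-\bar x}/\|\bar x\|+\zeta_0$. Since $\bar x$ is independent of the centered sample, $\zeta_1,\dots,\zeta_n$ are independent standard Gaussians, independent of $\bar x$, with average $\zeta_0$. Hence the variables $y_i':=y_i+2\lambda\sqrt{p/n}\,\zeta_i$ are i.i.d.\ $\Normal(\mu,1)$. By the choice of $\lambda$, the variable $R':=\sum_{i>m}y_i'+\lambda p$ has law $\Normal(0,n')$.

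Direct calculation gives
\begin{align*}
P_i-y_i'&=\lambda\Big\{\|\bar x\|^2-\frac{\|x_i-\bar x\|^2}{n-1}+2\big(\|\bar x\|-\sqrt{p/n}\big)\zeta_i-2\|\bar x\|\zeta_0\Big\},\\
R-R'&=\lambda\big(n\|\bar x\|^2-p\big)-2\lambda\sqrt{np}\,\zeta_0-\sum_{i\le m}(P_i-y_i').
\end{align*}
Both $\|\bar x\|^2$ and $\|x_i-\bar x\|^2/(n-1)$ are distributed as $\chi^2_p/n$. So $\E(P_i-y_i')^2\le C\lambda^2/n$ and $\E(R-R')^2\le C\lambda^2(p+m^2/n)$.

Given $\zeta_0$ and all the $x_i$, the vectors $(P_1,\dots,P_m,R)$ and $(y_1',\dots,y_m',R')$ are both translates of $(y_1,\dots,y_m,\sum_{i>m}y_i)$. The cost of the shift argument is at most
\[
\frac{C\lambda^2(m+d)}{(1-\beta)n}\le\frac C{1-\beta}\Big(\frac n{p^2}+\kappa\Big)\to0 .
\]
Thus the two vectors are close. The KL divergence of the law of the second vector at $\mu$ from its law at $0$ is
\begin{equation}\label{EqnKLLoo}
m\mu^2/2 .
\end{equation}
Taking $\mu=\frac14\min\{p/n,m^{-1/2}\}$ completes the proof. \qed

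\subsection{Proof of Corollary~\ref{CorThresholds}}\label{SecProofCor}

The existence claims follow from part (a) of the three theorems and Lyapunov's central limit theorem, since $\E\phi^4(Z)\le C$ and $\nu\ge1/2$. In case (iii), we perturb at most $n/d$ observations. The claim about $\widehat\nu$ follows from~\eqref{EqnExpC} and Chebyshev's inequality. The negative claim in (ii) follows from Theorem~\ref{ThmDel}(b).

For the other negative claims, note that a valid procedure converges uniformly over $\mathcal C$, and so also under the priors of Lemma~\ref{LemReduce}. Take two types with $\nu\to1$, one with target $0$ and one with $\sqrt n\mu\to a$. Then $\sqrt n\tauhat$ has the limits $\Normal(0,1)$ and $\Normal(a,1)$. Suppose that the two views are close to laws with KL divergence at most $D+o(1)$. KL divergence decreases under Markov kernels and is lower semicontinuous under weak convergence. Hence $a^2/2\le D$.

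In case (i), suppose that $m\le\beta n$ along a subsequence, with $\beta<1$. Taking $\mu=n^{-1/2}$ in~\eqref{EqnKLLoo} gives $1/2\le\beta/2$, a contradiction.

In case (iii), suppose that $m\le Ad^2/n$ along a subsequence. We may increase the budget to $m=\lceil Ad^2/n\rceil$, which is $o(n/d)$. In~\eqref{EqnKLDup}, take $\epsilon=-b/\sqrt m$ and $\mu=n^{-1/2}-\epsilon p/(2n')$, for a fixed $b\in(0,1)$. Then $a=1+b/(4\sqrt A)$ and $D=1/2+b^2$. For small $b$ we get $a^2/2>D$, again a contradiction. \qed

\section{Discussion}

The jackknife perturbs the whole sample because leave-one-out fits give it no alternative. Once pairs of observations can be deleted, the required budget falls from $n$ to order $d$. Once observations can be duplicated, it falls to just above $d^2/n$, and the three-fit estimate~\eqref{EqnDup} attains this threshold. The deletion estimate makes order $d^2$ calls, which is more than the jackknife makes, so it saves perturbed records and does not save computation. Our results are asymptotic, and we have not studied the estimators numerically.

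Several questions remain open. Without (Equiv), Theorem~\ref{ThmDel} places the deletion budget for $\sqrt n$-consistency between $d$ and $d^2/\sqrt n$, up to logarithms, and we do not know its order. We also do not know whether the factor $\log d$ in Theorem~\ref{ThmDel}(b) is needed. Finally, for smoother problems with $d\gg n^{2/3}$, higher-order bias terms can matter, and it would be of interest to find the budget that each of them requires.

\appendix

\section{Weight derivatives: Proof of Lemma~\ref{LemExpand}}\label{AppExpand}

We repeatedly use two consequences of~\eqref{EqnRegime}, namely $d\kappa\ge1$ and $\kappa\sqrt d\le1$. The first also gives $n/d\le d$.

\subsection{Empirical process bounds}

We rely on two known inequalities. First, let $X_1,\dots,X_k$ be i.i.d.\ with $\|X_1\|_{\psi_\alpha}\le1$, where $k\le n$ and $\alpha\in\{2/3,1\}$. By~\cite[Theorem 4]{Ada08}, for $t\ge1$,
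\begin{equation}\label{EqnAdam}
\Big|\sum_i(X_i-\E X_i)\Big|\le C\big\{\sqrt{kt}+(t\log n)^{1/\alpha}\big\}\quad\text{with probability at least }1-4e^{-t}.
\end{equation}
Second, let $\mat X_i$ be independent, centered, symmetric $r\times r$ matrices with $\|\mat X_i\|\le R$ and $\|\sum_i\E\mat X_i^2\|\le v$. By~\cite{Tro12},
\begin{equation}\label{EqnMatBern}
\Big\|\sum_i\mat X_i\Big\|\le C(\sqrt{vt}+Rt)\quad\text{with probability at least }1-2re^{-t}.
\end{equation}

Let $U\subseteq[n]$ be a fixed set of any size $k$, and put $h_U:=\sum_{i\in U}h(Z_i,\cdot)$. For a fixed unit vector $e$ and a fixed $\theta_0\in\Theta$, we claim that
\begin{subequations}\label{EqnEmp}
\begin{align}
\sup_\theta\big\{\|h_U-kH\|+\|\nabla h_U-k\nabla H\|\big\}&\lesssim\sqrt{kd}+d,\label{EqnEmpA}\\
\sup_\theta\big\{\|\nabla^2h_U\|+\|\nabla^3h_U[e]\|\big\}&\lesssim k+d^{3/2},\label{EqnEmpB}\\
\|\nabla^2h_U(\theta_0)[e]-k\nabla^2H(\theta_0)[e]\|&\lesssim\sqrt{kd}+d.\label{EqnEmpC}
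\end{align}
\end{subequations}
The arguments follow those in~\cite{Lin24}. The norm of a tensor of order at most three is at most twice its maximum over a $1/8$-net of the sphere, and such a net needs at most $17^d$ points.

For~\eqref{EqnEmpB}, apply~\eqref{EqnAdam} with $\alpha=2/3$ and $t=Cd\log n$ to the envelopes $\sup_\theta|\nabla^2h[u,v,r]|$ and $b_2$ on this net, and use $\max_ib_1(Z_i,e)\lesssim1$. For~\eqref{EqnEmpA}, apply it with $\alpha=1$, using also an $n^{-3}$-net of $\Theta$. Condition (Tail) bounds $H$, $\nabla H$ and $\nabla^2H$ by constants. The error between net points is therefore controlled by~\eqref{EqnEmpB} for $\nabla h_U$, and then by the bound on $\nabla h_U$ for $h_U$.

For~\eqref{EqnEmpC}, the matrices $\mat X_i=\nabla^2h(Z_i,\theta_0)[e]$ satisfy $\|\mat X_i\|_F\lesssim d$ and $\|\E\mat X_i^2\|\le Cd$. By the Cauchy--Schwarz inequality, truncating them at $d(\log n)^C$ changes their means by at most $1/n$. Now apply~\eqref{EqnMatBern}.

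\subsection{The output as a critical value}

Fix disjoint sets $U,V$ of size at most $n/d$, possibly empty. Let $w=\one+s\one_U+t\one_V$ with $|s|,|t|\le1$. All bounds below are uniform in $(s,t)$. Put $H_w:=n^{-1}\sum_iw_ih(Z_i,\cdot)$. Applying~\eqref{EqnEmpA} to $[n]$, $U$ and $V$ shows that $H_w-H$ and $\nabla H_w-\nabla H$ are $\Ot(\sqrt\kappa)$, uniformly on $\Theta$.

By (Id), any root of $H_w$ is within $\Ot(\sqrt\kappa)$ of $\theta^*$. The map $\theta\mapsto\theta-\mat J^{-1}H_w(\theta)$ is a contraction of the closed ball of radius $n^{-1/10}$ around $\theta^*$ into itself. Hence $H_w$ has exactly one root $\theta(w)$ in $\Theta$. Define
\[
\ell_i(\xi):=\ip\eta{h(Z_i,\theta)},\qquad \ell_U:=\sum_{i\in U}\ell_i,\qquad \Lag_w(\xi):=\tau(\theta)+\frac1n\sum_iw_i\ell_i(\xi).
\]
Let $\eta(w):=-\nabla H_w(\theta(w))^{-\top}\nabla\tau(\theta(w))$ and $\xi(w):=(\theta(w),\eta(w))$. Then $\nabla\Lag_w(\xi(w))=0$, $T(w)=\Lag_w(\xi(w))$, and $\|\xi(w)-\xi^*\|\lesssim\sqrt\kappa$.

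On any ball of radius $\sqrt\kappa(\log n)^C$ around $\xi^*$, we have uniformly
\begin{equation}\label{EqnHess}
\|\nabla^2\Lag_w+\mat S^{-1}\|\lesssim\sqrt\kappa,\qquad
\mathrm{Lip}(\nabla^2\Lag_w)\lesssim\sqrt{d\kappa},\qquad
\|\nabla^3\ell_U\|\lesssim d^2\sqrt\kappa .
\end{equation}
In the first bound, the only term that needs comment is $\nabla^2H_w(\theta)[\eta]$. We replace $\eta$ by $\eta^*$ and then $\theta$ by $\theta^*$, using~\eqref{EqnEmpB} each time, and finally apply~\eqref{EqnEmpC}. For the other two bounds, expand $\eta-\eta^*$ in the coordinate basis and note that $\|\eta-\eta^*\|_1\lesssim\sqrt{d\kappa}$. Then~\eqref{EqnEmpB} gives $\|\nabla^3h_A[\eta]\|\lesssim(|A|+d^{3/2})\sqrt{d\kappa}$ for $A=[n],U,V$. The remaining third derivatives involve only $\nabla^2h_A$.

The implicit function theorem now shows that $\xi(w)$ is $C^1$ in $(s,t)$. Put $\mat S_w:=-\nabla^2\Lag_w(\xi(w))^{-1}$, so that $\mat S_w=\mat S+\Ot(\sqrt\kappa)$. Differentiating the critical value gives
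\begin{equation}\label{EqnDerivs}
n\,\partial_sT=\ell_U,\qquad
n^2\partial_s^2T=\nabla\ell_U^\top\mat S_w\nabla\ell_U,\qquad
n^2\partial_s\partial_tT=\nabla\ell_U^\top\mat S_w\nabla\ell_V,
\end{equation}
with the right-hand sides evaluated at $\xi(w)$.

\subsection{Proof of the expansion~\eqref{EqnExpA}}

We have $\Lag_\one(\xi^*)=\tau^*+W_n/\sqrt n$ and $\nabla\Lag_\one(\xi^*)=\bar g:=n^{-1}\sum_ig(Z_i)$. Let $u:=\xi(\one)-\xi^*=\Ot(\sqrt\kappa)$. By~\eqref{EqnHess}, stationarity gives $u=\mat S\bar g+\Ot(\kappa)$. Taylor's theorem then gives
\[
T(\one)=\Lag_\one(\xi^*)+\ip{\bar g}u-\tfrac12u^\top\mat S^{-1}u+\Ot(\kappa^{3/2})
=\Lag_\one(\xi^*)+\tfrac12\bar g^\top\mat S\bar g+\Ot(\kappa^{3/2}).
\]

\subsection{Proof of the expansions~\eqref{EqnExpB} and~\eqref{EqnExpC}}

Let $\xi^0$ and $\mat S^0$ be the values of $\xi(w)$ and $\mat S_w$ at $s=t=-1$. They depend only on the observations outside $U\cup V$. We condition on those observations, on the event that $\xi^0-\xi^*$ and $\mat S^0-\mat S$ are $\Ot(\sqrt\kappa)$. For $l\in U\cup V$, put
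\[
q_l^*:=\nabla\ell_l(\xi^*),\qquad q_l:=\nabla\ell_l(\xi^0),\qquad \Gamma_l:=\nabla^2\ell_l(\xi^0).
\]
For unit vectors $a,b$ independent of $Z_l$, we claim the conditional bounds
\begin{equation}\label{EqnCond}
\|\ip a{q_l^*}\|_{\psi_{2/3}}\le C,\qquad
\Big\|\sup_{\xi\in[\xi^*,\xi^0]}|\nabla^2\ell_l(\xi)[a,b]|\Big\|_{\psi_{2/3}}\le C,\qquad
\|\ip a{q_l-q_l^*}\|_{\psi_{2/3}}\lesssim\sqrt\kappa .
\end{equation}
The first is immediate from (Tail), and the third follows from the second. For the second, write
\[
\nabla^2\ell_l(\xi)[a,b]=\nabla^2h(Z_l,\theta)[\eta,a_\theta,b_\theta]+\nabla h(Z_l,\theta)[a_\eta,b_\theta]+\nabla h(Z_l,\theta)[b_\eta,a_\theta].
\]
In the first term, $\eta$ is a convex combination of $\eta^*$ and $\eta^0$, so (Tail) applies. The second term differs from its value at $\theta^*$ by at most $\sup_\theta|\nabla^2h(Z_l,\theta)[a_\eta,b_\theta,\theta^0-\theta^*]|$, and the third is similar.

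Now take $V=\emptyset$ and $|U|=k$, and let a subscript $U$ denote summation over $U$. Consider $k\le d$ i.i.d.\ vectors in $\R^{2d}$ whose unit linear forms have $\psi_{2/3}$-norm at most $\sigma$. Their mean has norm at most $C\sigma$. Applying~\eqref{EqnAdam} to each coordinate shows that their sum is $\Ot(\sigma\sqrt{kd})$. Hence
\[
\|q_U\|+\|q_U^*\|\lesssim\sqrt{kd},\qquad \|q_U-q_U^*\|\lesssim\sqrt{kd\kappa}.
\]
The bounds~\eqref{EqnEmpA} and~\eqref{EqnEmpC}, applied conditionally, give $\|\Gamma_U\|\lesssim d$.

Since $\nabla\Lag_w(\xi^0)=(1+s)q_U/n$, the first bound in~\eqref{EqnHess} shows that $u:=\xi(w)-\xi^0$ satisfies $\|u\|\lesssim\sqrt{kd}/n$. The third bound gives
\begin{equation}\label{EqnGradTaylor}
\nabla\ell_U(\xi(w))=q_U+\Gamma_Uu+\Ot(d^2\sqrt\kappa\,\|u\|^2).
\end{equation}
As $kd\le n$ and $d^2\le n^{3/2}$, the right-hand side is $q_U^*+\Ot(\sqrt{kd\kappa})$. By~\eqref{EqnDerivs},
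\[
n^2\partial_s^2T=q_U^{*\top}\mat Sq_U^*+\Ot(kd\sqrt\kappa).
\]
Finally, $q_l^*=g(Z_l)+\bar q$, where $\bar q=(-\nabla\tau(\theta^*),0)$ is bounded and deterministic. Removing $\bar q$ changes each of the $k^2$ terms by $\Ot(1)$. This proves~\eqref{EqnExpB}.

For $U=\{i\}$, the same Taylor bound shows that $\|\nabla\ell_i\|\lesssim\sqrt d$ on the segment $[\xi^0,\xi(w)]$. Thus $\ell_i(\xi(w))-\ell_i(\xi^0)=\Ot(\kappa)$. By~\eqref{EqnCond} and Taylor's theorem, $\ell_i(\xi^0)-\ell_i(\xi^*)=\Ot(\sqrt\kappa)$. Since $\ell_i(\xi^*)=\phi(Z_i)$, this proves~\eqref{EqnExpC}.

\subsection{Proof of the expansion~\eqref{EqnExpD}}

Take $U=\{i\}$ and $V=\{j\}$. The effect of an observation on its own gradient is too large to be bounded in norm, so we keep it as an explicit term. As before, for $l\in\{i,j\}$ we have $\|q_l\|\lesssim\sqrt d$ and $\|\Gamma_l\|\lesssim d$, and $\|u\|\lesssim\sqrt d/n$. Define
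\[
\mat D:=\frac{w_i\Gamma_i+w_j\Gamma_j}n=\Ot(\kappa),\qquad v_l:=\frac{\Gamma_l\mat S^0q_l}n=\Ot(\kappa\sqrt d).
\]
By the Lipschitz bound in~\eqref{EqnHess}, we have $\nabla^2\Lag_w=-(\mat S^0)^{-1}+\mat D+\Ot(\kappa^{3/2})$ on the segment $[\xi^0,\xi(w)]$. Consequently,
\[
\mat S_w=\mat S^0+\mat S^0\mat D\mat S^0+\Ot(\kappa^{3/2}),\qquad
u=\frac{\mat S^0(w_iq_i+w_jq_j)}n+\Ot\Big(\frac{\kappa\sqrt d}n\Big).
\]
The vector $\mat S^0q_j$ is independent of $Z_i$. Applying~\eqref{EqnCond} to each coordinate gives $\|\Gamma_i\mat S^0q_j\|\lesssim d$, and likewise with $i$ and $j$ exchanged. The Taylor expansion~\eqref{EqnGradTaylor}, together with $d^3\le n^2$, now yields
\[
\nabla\ell_l(\xi(w))=q_l+w_lv_l+\Ot(\sqrt\kappa)\qquad\text{for }l\in\{i,j\}.
\]
We substitute these expressions into~\eqref{EqnDerivs}. The discarded products have orders $\sqrt{d\kappa}$, $d\kappa^{3/2}$ and $d\kappa^2$, of which the first is largest. Thus
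\[
n^2\partial_s\partial_tT=q_i^\top\mat S^0q_j+2w_i\,v_i^\top\mat S^0q_j+2w_j\,q_i^\top\mat S^0v_j+\Ot(\sqrt{d\kappa}).
\]
Since $v_i$ is independent of $Z_j$, the bounds~\eqref{EqnCond} give $|v_i^\top\mat S^0q_j|\lesssim\|v_i\|\lesssim1$. The third term is bounded in the same way. For the first term, write
\[
q_i^\top\mat S^0q_j-q_i^{*\top}\mat Sq_j^*
=(q_i-q_i^*)^\top\mat S^0q_j+q_i^{*\top}(\mat S^0-\mat S)q_j+q_i^{*\top}\mat S(q_j-q_j^*).
\]
Each summand pairs a function of $Z_i$ with a function of $Z_j$, so~\eqref{EqnCond} shows that it is $\Ot(\sqrt{d\kappa})$. Removing $\bar q$ as above gives $q_i^{*\top}\mat Sq_j^*=K_{ij}+\Ot(1)$. Since $d\kappa\ge1$, this proves~\eqref{EqnExpD}. \qed

\section{Adaptive procedures: Proof of Lemma~\ref{LemReduce}}\label{AppReduce}

\paragraph{Making the raw data uninformative:}
Let $Z=(J,X)$ be uniform on $[n^3]\times[0,1)$, and let $\Phi$ be a measurable map that carries the uniform law on $[0,1)$ to $F$. For $\omega\in[0,1)^{n^3}$, put $f(Z):=\Phi(X+\omega_J\bmod1)$. Each $\omega$ defines a mean problem of type $(F,Q)$, and we take $\omega$ to be uniform. With probability at least $1-1/n$, the labels $J_1,\dots,J_n$ are distinct. Given any such data, the vectors $f_i=f(Z_i)$ are i.i.d.\ with law $F$. So, up to an error $1/n$ in total variation, we may treat the raw data as part of the internal randomness of the procedure. Its law does not depend on $(F,Q)$, and we condition on it.

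\paragraph{Removing adaptivity:}
List the indices in the order in which they are first perturbed, breaking ties by size, and append the unperturbed indices in increasing order. Call the resulting permutation $\pi(f)$, where $f=(f_1,\dots,f_n)$.

Now simulate the procedure from the view of an array $f'$, by assigning $f_k'$ to the $k$-th index that is perturbed. The box and the set of admissible calls are symmetric, and at most $m$ indices are perturbed. Hence the view supplies every answer. Let $\pi'(f')$ be the permutation produced by the simulation.

Fix a permutation $\sigma$, and put $f^\sigma:=(f_{\sigma(1)},\dots,f_{\sigma(n)})$. By induction over the calls, $\pi(f)=\sigma$ if and only if $\pi'(f^\sigma)=\sigma$, and on this event the two runs have the same transcript. Since $f^\sigma$ has the same law as $f$, summing over $\sigma$ shows that the simulated and actual outputs have the same law. The simulation is the required kernel. \qed

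\end{document}
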